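# THE SYNCHRONIZATION REQUIREMENTS OF TWO PHASE ORTHOGONALIZATION WITH SHORT MESSAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many synchronizations are needed to orthonormalize new vectors against $k$ given vectors $V$, which are distributed by rows, may not be modified, and satisfy $\|V^TV-I\|\le\omega$. For fixed $S$, we prove that a method with $S$ synchronizations and $o(k^2)$ bits of communication cannot guarantee backward error $\beta\le 1/8$ and loss of orthogonality $\eta\le 1/8$ unless $\beta\eta>(\omega/2)^S/64$. The method may be randomized and may compute exactly and without limit on each processor. A matching algorithm shows that errors of order $\omega^a$ and $\omega^b$, with $a>0$ and $b\ge1$, take exactly $\lceil a+b\rceil$ synchronizations with such messages, when $\omega$ is small, $k$ is large, and the working precision can deliver these errors. In particular, if $V$ is orthonormal to working accuracy, two synchronizations are necessary, and they are sufficient for a block of any rank or condition number. A method that is accurate after one synchronization must exchange $\Omega(k^2)$ words, the cost of factoring $V$ again, even if $V$ is a correctly rounded orthonormal matrix.

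**Key words.** Gram-Schmidt, reorthogonalization, SVQB, synchronization, communication complexity, lower bounds

**AMS Subject Classification.** 65F25, 65G50, 65Y05, 68Q17

## 1. Introduction.

Krylov methods and iterative eigensolvers repeatedly extend a numerically orthonormal basis $V$ by a few vectors $W$. The new vectors must be made orthogonal to $V$ (the external phase) and orthonormal among themselves (the internal phase), while $V$ stays as it is. On a parallel computer, much of the cost lies in the global synchronizations.

Stathopoulos and Wu [20] singled out this two phase problem. They alternated Gram-Schmidt (GS) with SVQB, a method that orthonormalizes a block through the eigenvectors of its Gram matrix, so that each sweep has a constant number of synchronizations. They also showed that each phase damages the work of the other. In particular, the internal phase can magnify the components along $V$ by a condition number, and they observed this with every internal method they tried. The sweep must therefore be repeated, and a good part of their paper is devoted to avoiding needless repetitions.

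This leaves open whether the repetition belongs to the method or to the problem. The rule that twice is enough [9, 19] is an upper bound. Later work has produced variants with fewer synchronizations [5, 8, 21] and has shown that particular variants lose stability when a synchronization is removed [6]. To our knowledge, no result excludes a stable method of some entirely different kind with one synchronization and messages of the usual size.

In this paper we exclude such a method, and we find the exact count. Suppose that $V$ has $k$ columns and $\|V^TV-I\|\le\omega$. Our main result, Theorem 5.3, says that a method with $S$ synchronizations that guarantees backward error $\beta\le1/8$ and loss of orthogonality $\eta\le 1/8$ must satisfy

$$\beta\,\eta>\frac1{64}\Big(\frac\omega2\Big)^S,\tag{1.1}$$

unless it exchanges $\Omega(k^2/S^4)$ bits. For comparison, a GS pass on one vector exchanges $O(k)$ words. We assume nothing about the form of the method, or about the cost and precision of its local work. Thus a synchronization gains one factor of $\omega$, which can be spent on the backward error or on orthogonality, but cannot be spent twice. When $\omega$, $\beta$ and $\eta$ are all at the level of the roundoff, (1.1) says that twice is necessary.

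The paper proceeds as follows. Section 2 states the problem and reviews earlier work. Sections 3 and 4 give methods with two synchronizations and analyze them for arbitrary $W$. Section 5 proves (1.1), and Section 6 combines the two sides into the exact count. Section 7 gives sharper bounds for a single synchronization.

## 2. Orthogonalization methods and their cost.

Let $V\in\mathbb R^{n\times k}$ and $0\ne W\in\mathbb R^{n\times m}$, with

$$V^TV=I+E,\qquad \|E\|\le\omega\le 1/2 .$$

Unmarked norms are 2-norms. A method returns a matrix $Q$ with at most $m$ columns, which we judge by

$$\operatorname{res}(Q)=\min_{C,B}\frac{\|W-VC-QB\|}{\|W\|_F},\qquad \operatorname{ext}(Q)=\frac{\|V^TQ\|}{\|Q\|},\qquad \operatorname{int}(Q)=\|Q^TQ-I\|.$$

The first is the backward error, and the others are the external and internal loss of orthogonality. We set $\operatorname{ext}=0$ if $Q$ is empty or zero. For $m=1$ we write $w$ and $q$, and in the lower bounds we regard an empty output as $q=0$. We let $\kappa=\kappa([V\ W])$ and denote the unit roundoff by $u$.

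The rows of $[V\ W]$ are divided among processors, which may share random bits. In a *synchronization*, each processor posts a message computed from its own rows, the random bits and the earlier posts, and then all posts are delivered to all processors. This covers an all-reduce with any reduction operation. There is no other communication. After the last synchronization, each processor outputs its own rows of $Q$.

We also allow a *setup*, in which the processors may synchronize any number of times, and store anything, before $W$ is revealed. The count $S$ includes only the later synchronizations. The *volume* $M$ bounds the number of bits posted, setup included, so that for fixed random bits there are at most $2^M$ possible sequences of posts. In the lower bounds, posts and outputs may be arbitrary measurable functions of real data. We prove these bounds for two processors, each holding at least $2k$ rows. They carry over to more processors, since the others can be given zero rows.

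Block GS with reorthogonalization is accurate when $O(u)\kappa<1$ and takes four synchronizations [4, 8]. The Pythagorean form of block GS takes one, but loses orthogonality like $u\kappa^2$ [7]. Applied twice, it is accurate when $O(u)\kappa^2<1$ [5]. He and Shao [13] recently gave a Householder method for the two phase problem that is stable for every $W$ and factors a $k\times k$ submatrix of $V$. Finally, the tall and skinny QR factorization (TSQR) [10] of the whole of $[V\ W]$ is stable with one synchronization, but its messages have about $(k+m)^2/2$ words.

Several methods use one synchronization per block over a sequence of blocks, and each escapes (1.1) in an identifiable way. Lagged methods [8, 21] merge the second synchronization of one block with the first of the next. The method of Dreier and Engwer [11] retains on the order of $k^2$ previously communicated numbers. Randomized block GS [2] aims at orthogonality in a sketched inner product.

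The communication lower bounds of [3, 10] concern algorithms with a prescribed arithmetic structure and do not involve accuracy. Those of [12, 22] concern the total number of bits for distributed regression and related problems. Our argument is closest to the round lower bounds for pointer chasing [15, 17], whose inductive plan we adopt.

## 3. Methods with two synchronizations.

The methods of this section are assembled from known parts, and their purpose is to show that (1.1) is attained. The first part is the Pythagorean pass of [7], with SVQB [20] in place of the Cholesky factorization.

ALGORITHM 3.1. $Q=\text{Pass}(V,X)$

1. Compute $Z=V^TX$ and $X^TX$. *(synchronization)*
2. Factor $X^TX-Z^TZ=Y\Lambda Y^T$.
3. Set $Q=(X-VZ)Y\Lambda^{-1/2}$.

This pass is accurate when $X$ is well conditioned and nearly orthogonal to $V$. The difficulty is to reach that situation without spending more synchronizations. The next algorithm applies TSQR to the projected block and lets the inner products with $V$ travel in the same messages. A subscript $i$ refers to processor $i$, which holds at least $m$ rows, and $0<\zeta\le1/2$ is a parameter.

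ALGORITHM 3.2. $Q=\text{Twice}(V,W,\zeta)$

1. Compute $C=V^TW$ and $R=W-VC$. *(first synchronization)*
2. Factor $R_i=X_iB_i$ by Householder QR. Post $B_i$ and $Z_i=V_i^TX_i$. *(second synchronization)*
3. Factor the stack of the $B_i$ by Householder QR, so that $B_i=F_iB$. Let $X$ have row blocks $X_iF_i$, and let $Z=\sum_iZ_iF_i$.
4. Compute all $m$ right singular vectors $[Y_1\ Y_2]$ of $Z$, where $Y_1$ belongs to the singular values $\Sigma_1$ that are at most $\zeta$.
5. Set $Q=(X-VZ)Y_1(I-\Sigma_1^2)^{-1/2}$.

Steps 4 and 5 apply SVQB to $X-VZ$, whose Gram matrix is close to $I-Z^TZ$, with the truncation suggested in [20]. As in TSQR, step 3 can be carried out inside the reduction. Each post has $O(m(k+m))$ words, and the total work is $O(nm(k+m))$.

**3.1. A variant with sums only.** If only ordinary summing reductions are wanted, TSQR can be replaced by a random sketch, as in [2, 23]. By linearity, the sketch of $W-VC$ can be collected before $C$ is known. Let $\Omega\in\mathbb R^{\ell\times n}$ have independent entries $\pm\ell^{-1/2}$ with equal probability.

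ALGORITHM 3.3. $Q=\text{SketchTwice}(V,W,\tau)$

1. Compute $C=V^TW$, $\Omega V$, $\Omega W$ and $\|W\|_F$. *(first synchronization)*
2. Factor $\Omega W-(\Omega V)C=U\Sigma Y^T$. Let $U_1,\Sigma_1,Y_1$ belong to the singular values above $\tau\|W\|_F$, and $Y_2$ to the rest.
3. Set $X=((W-VC)Y_1)\Sigma_1^{-1}$.
4. Set $Q=\text{Pass}(V,X)$. *(second synchronization)*

## 4. Stability analysis.

We use the standard results of rounding error analysis [14] and ignore overflow and underflow. Let $\epsilon$ be $u$ times a fixed polynomial in the dimensions, large enough for the following to hold. Roundings, sums and products of matrices have errors of at most $\epsilon$ relative to the norms of the operands. Computed QR, singular value and symmetric eigenvalue factorizations become exact after relative changes of at most $\epsilon$ in the matrix and in the orthonormal factors.

In this section, $O(x)$ denotes a quantity whose norm is at most an absolute constant times $x$. We assume that $\epsilon$ and $\omega$ are below a small absolute constant. If $X=O(1)$, $Z=V^TX+O(\epsilon)$ and $X'=X-VZ$, expanding the products gives

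$$V^TX'=-EZ+O(\epsilon),\qquad X'^TX'=X^TX-Z^TZ+Z^TEZ+O(\epsilon).\tag{4.1}$$

LEMMA 4.1. *Let the singular values of $X$ lie in $[1/2,3]$, and let $\|V^TX\|\le\zeta\le1/4$. Then Algorithm 3.1 gives*

$$\operatorname{ext}(Q)=O(\epsilon+\omega\zeta),\qquad \operatorname{int}(Q)=O(\epsilon+\omega\zeta^2),$$

*and $X=VZ+QB+O(\epsilon)$ for some $B=O(1)$.*

*Proof.* The computed eigenvalues lie in $[1/8,10]$. Hence $Q=X'Y\Lambda^{-1/2}+O(\epsilon)$ with $Y$ exactly orthogonal. By (4.1), $V^TX'=O(\epsilon+\omega\zeta)$ and $X'^TX'=Y\Lambda Y^T+O(\epsilon+\omega\zeta^2)$. The claims follow, with $B=\Lambda^{1/2}Y^T$. □

Define $\mu=\epsilon+\omega\|V^TW\|/\|W\|_F$, so that $\mu\le\epsilon+2\omega$.

THEOREM 4.2. *For every $W$, Algorithm 3.2 gives*

$$\operatorname{res}(Q)=O(\mu/\zeta),\qquad \operatorname{ext}(Q)=O(\epsilon+\omega\zeta),\qquad \operatorname{int}(Q)=O(\epsilon+\omega\zeta^2).$$

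*Proof.* Let $\|W\|_F=1$, and let $R$ be the exact value of $W-VC$ for the computed $C$. By (4.1), $V^TR=O(\mu)$. Multiplying the exactly orthonormal factors behind steps 2 and 3 gives a matrix $\tilde X$ with orthonormal columns such that

$$X=\tilde X+O(\epsilon),\qquad R=\tilde XB+O(\epsilon),\qquad Z=V^T\tilde X+O(\epsilon).$$

Thus $B=O(1)$ and $ZB=O(\mu)$. Take $[Y_1\ Y_2]$ to be the exact singular vectors of the matrix $\tilde Z=Z+O(\epsilon)$ factored in step 4. Then $\zeta\|Y_2^TB\|\le\|\tilde ZB\|=O(\mu)$, and so

$$W=VC+\tilde XY_1Y_1^TB+O(\mu/\zeta).\tag{4.2}$$

Now let $X'=(\tilde X-VZ)Y_1$. Since $\|ZY_1\|\le\zeta+O(\epsilon)$, (4.1) yields

$$V^TX'=O(\epsilon+\omega\zeta),\qquad X'^TX'=I-\Sigma_1^2+O(\epsilon+\omega\zeta^2).$$

Also $Q=X'(I-\Sigma_1^2)^{-1/2}+O(\epsilon)$, because $\zeta\le1/2$. This gives the last two bounds. Substituting $\tilde XY_1=VZY_1+Q(I-\Sigma_1^2)^{1/2}+O(\epsilon)$ in (4.2) gives the first. □

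The bound on $\operatorname{res}(Q)$ also shows that a column is dropped only if the part of $W$ orthogonal to $V$ is within $O(\mu/\zeta)\|W\|_F$ of a rank deficient matrix.

THEOREM 4.3. *There is an absolute constant $K$ such that, if $0<p<1$, $\ell\ge K(m+\ln(1/p))$ and $\tau\ge K\mu$, then for every $W$ Algorithm 3.3 gives, with probability at least $1-p$,*

$$\operatorname{res}(Q)=O(\tau),\qquad \operatorname{ext}(Q),\ \operatorname{int}(Q)=O(\epsilon+\omega\mu/\tau).$$

*Proof.* Keep $\|W\|_F=1$ and $R$ as above, and absorb the factor $\sqrt n\ge\|\Omega\|$ into $\epsilon$. The matrix $R$ does not depend on $\Omega$. By the subspace embedding property of sign matrices (see [2]), with probability at least $1-p$,

$$\tfrac12\|Ry\|\le\|\Omega Ry\|\le\tfrac32\|Ry\|\quad\text{for all }y.$$

We have $\Omega R=U\Sigma Y^T+O(\epsilon)$ with exactly orthonormal $U$ and $Y$. Hence $\Sigma=O(1)$, $RY_2=O(\tau)$, and $\Omega RY_1\Sigma_1^{-1}=U_1+O(\epsilon/\tau)$.

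Scaling a column causes only small relative errors in its entries, so $X\Sigma_1=RY_1+O(\epsilon)$. For large $K$, the singular values of $X$ therefore lie in $[1/2,3]$, and $\|V^TX\|=O(\mu/\tau)$ is at most $1/4$. Moreover, $W=VC+X\Sigma_1Y_1^T+O(\tau)$. Lemma 4.1 completes the proof. □

## 5. A lower bound for all methods.

We construct inputs in which a random vector has to pass through $S$ random rotations, held alternately by the two processors. A small backward error forces it through the first part of this chain. Orthogonality to $V$ forces it through the second part.

**5.1. The inputs.** Let $S\ge1$, $\alpha=\omega/2$, $\alpha^S\le\delta\le1$, and $d=\lfloor k/(S+1)\rfloor\ge2$. Choose $j\in\{1,\dots,S\}$ with $\alpha^j\le\delta\le\alpha^{j-1}$, and define the weights

$$g_t=\delta\alpha^{-t}\quad(0\le t<j),\qquad g_j=1,\qquad g_t=\alpha^{t-1}/\delta\quad(j<t\le S+1).$$

They rise from $g_0=\delta$ to $1$ and then fall to $g_{S+1}=\alpha^S/\delta$. Their Euclidean norm $\Gamma$ satisfies $1\le\Gamma^2\le1+2/(1-\alpha^2)\le4$. For $0\le t\le S$, let

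$$c_t=\frac{g_{t+1}}{\sqrt{g_t^2+g_{t+1}^2}},\qquad s_t=\frac{g_t}{\sqrt{g_t^2+g_{t+1}^2}} .$$

Let $x_0$ be uniform on the unit sphere of $\mathbb R^d$, and let $A_1,\dots,A_S$ be Haar distributed in $SO(d)$, all independent. Set

$$V=\begin{bmatrix}c_0I&&&\\-s_0A_1&c_1I&&\\&\ddots&\ddots&\\&&-s_{S-1}A_S&c_SI\\&&&-s_SI\end{bmatrix},\qquad w=\begin{bmatrix}x_0\\0\\\vdots\\0\\0\end{bmatrix}.\tag{5.1}$$

The row blocks are numbered $0,\dots,S+1$, and block $t$ belongs to processor $t\bmod2$. To reach the prescribed dimensions, append to $V$ coordinate vectors supported in new rows, and then append zero rows. The vector $w$ vanishes in all added rows. We call this distribution $\mathcal D(S,\omega,\delta)$.

The matrix $V^TV-I$ is block tridiagonal with zero diagonal, and its off-diagonal blocks have norms $s_{t-1}c_t$, $1\le t\le S$. For $t<j$ we have $s_{t-1}\le g_{t-1}/g_t=\alpha$. For $t>j$ we have $c_t\le g_{t+1}/g_t=\alpha$. Finally, $s_{j-1}c_j\le g_{j-1}g_{j+1}=\alpha$. Therefore $\|V^TV-I\|\le2\alpha=\omega$.

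Write $U_t=A_t\cdots A_1$, with $U_0=I$ and $U_{S+1}=U_S$, and let $x_t=U_tx_0$. The symbol $\angle$ denotes the angle between two lines. Its sine satisfies the triangle inequality.

LEMMA 5.1. *The inputs (5.1) have $\kappa\le8/\delta$. If $\operatorname{res}(q)\le\beta\le\delta/8$ and $\operatorname{ext}(q)\le\eta\le\alpha^S/(8\delta)$, then block $S+1$ of $q$ is nonzero and*

$$\sin\angle(q_{S+1},x_S)\le\frac{2\beta}{\delta}+\frac{3\eta\delta}{\alpha^S}.$$

*Proof.* For $y\in\mathbb R^d$, let $Ny$ have blocks $g_tU_ty/\Gamma$ and vanish in the added rows. The map $N$ is an isometry, and $V^TN=0$ because $c_tg_t=s_tg_{t+1}$. Counting dimensions shows that the null space of $V^T$ consists of the vectors $Ny+z$, with $z$ supported in the zero rows. The projection of $w$ on this space is $(\delta/\Gamma)Nx_0$, of norm at least $\delta/2$.

For a unit vector $(c,\rho)$ it follows that

$$\|Vc+\rho w\|\ge\max\big(|\rho|\delta/2,\ \|c\|/\sqrt2-|\rho|\big)\ge\delta/5,$$

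where we use the first term if $|\rho|\ge0.4$ and the second otherwise. Since $\|[V\ w]\|\le1.6$, we obtain $\kappa\le8/\delta$.

The vector $q=0$ has backward error at least $\delta/2$, so we may assume $\|q\|=1$. Write $q=Ny+z+e$ with $e$ in the range of $V$. Then $\|e\|\le\sqrt2\,\eta\le\sqrt2/8$, and

$$\operatorname{res}(q)=\frac\delta\Gamma\,\sin\angle(Nx_0,Ny+z).$$

This sine is therefore at most $2\beta/\delta\le1/4$. It follows that

$$\|y\|\ge|x_0^Ty|\ge\sqrt{\tfrac{15}{16}\cdot\tfrac{31}{32}}>0.95,\qquad \sin\angle(U_Sy,x_S)=\sin\angle(y,x_0)\le2\beta/\delta .$$

In $q_{S+1}=(g_{S+1}/\Gamma)U_Sy+e_{S+1}$, the first term has norm at least $0.475\,g_{S+1}$. The ratio of the norm of the second term to that of the first is thus at most $3\eta/g_{S+1}\le3/8$. Hence $q_{S+1}\neq0$ and $\sin\angle(q_{S+1},U_Sy)\le3\eta/g_{S+1}$. The triangle inequality finishes the proof. □

Block $S+1$ belongs to the processor that does not hold $A_S$. The lemma says that this processor has to know the direction of $x_S$, however the method uses its error tolerances.

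**5.2. Following the rotations.** By posting $x_{t-1}$ in synchronization $t$, the processors can make $x_S$ known to the holder of $A_S$. We show that it cannot reach the other processor in time.

Let $\mathcal W$ be the quadratic Wasserstein distance, that is, the least root mean square distance between two random variables with given laws. We use the Euclidean norm for vectors and the Frobenius norm for matrices. Let $\mathsf U$ be the uniform law on the sphere, $\mathsf H$ the Haar law on $SO(d)$, and $D$ the relative entropy in natural units. We need one published inequality: for $d\ge3$ and every law $\pi$ on $SO(d)$,

$$\mathcal W(\pi,\mathsf H)^2\le\frac8{d-2}\,D(\pi\,\|\,\mathsf H).\tag{5.2}$$

This is the transportation inequality of Otto and Villani [18] for a manifold with Ricci curvature $(d-2)/4$, which is the curvature of $SO(d)$ in the Frobenius metric [16, Chapter 5]. It holds for the geodesic distance, and hence for the smaller Frobenius distance.

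LEMMA 5.2. *Let $d\ge3$. Suppose that processor $t\bmod2$ holds $A_t$, and that processor $0$ receives $x_0$ after the setup. After $S$ synchronizations with volume $M$, let the processor that does not hold $A_S$ output a unit vector $v$. Then*

$$\big(\mathbb E\,(v^Tx_S)^2\big)^{1/2}\le\frac1{\sqrt d}+S\sqrt{\frac{8M\ln2}{d(d-2)}} .$$

*Proof.* It is enough to prove this for fixed random bits. Let $T_0$ be the record of the setup. For $t\ge1$, let $T_t$ consist of $T_{t-1}$, the two posts of synchronization $t$, and $x_{t-1}$. Note that $x_{t-1}$ is a function of $T_{t-1}$ and the input of processor $(t-1)\bmod2$.

We use the following elementary fact. Suppose the two inputs are independent given a record, and we append a function of the record and one input. Then the inputs remain conditionally independent, and the conditional law of the other input does not change. By induction, the inputs are independent given each $T_t$.

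Let $\nu_t$ be the law of $x_t$ given $T_t$, and let $e_t^2=\mathbb E\,\mathcal W(\nu_t,\mathsf U)^2$. Since $x_0$ is independent of the setup, $e_0=0$.

Fix $t\ge1$, and let $J$ consist of $T_{t-1}$ and the post made in synchronization $t$ by the holder of $A_t$. Let $\pi_J$ be the law of $A_t$ given $J$. By the fact above, $x_{t-1}$ still has law $\nu_{t-1}$ given $J$, and $A_t$ still has law $\pi_J$ given $T_t$. Write $\pi_Jx$ for the law of $Ax$ when $A\sim\pi_J$, and let $\phi_J(x)=\mathcal W(\pi_Jx,\mathsf U)$. Then $\nu_t=\pi_Jx_{t-1}$, so

$$e_t^2=\mathbb E\int\phi_J^2\,d\nu_{t-1}.$$

Because $\|Ax-Ax'\|=\|x-x'\|$, the function $\phi_J$ is 1-Lipschitz. Coupling $\nu_{t-1}$ optimally with $\mathsf U$ and applying Minkowski's inequality gives

$$e_t\le e_{t-1}+\Big(\mathbb E\int\phi_J^2\,d\mathsf U\Big)^{1/2}.\tag{5.3}$$

For fixed $J$, let $(A,A')$ be an optimal coupling of $\pi_J$ and $\mathsf H$. For each unit $x$, the vector $A'x$ is uniform, so $\phi_J(x)^2\le\mathbb E\|(A-A')x\|^2$. Averaging over $x$ and using (5.2),

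$$\int\phi_J^2\,d\mathsf U\le\frac1d\,\mathcal W(\pi_J,\mathsf H)^2\le\frac{8\,D(\pi_J\|\mathsf H)}{d(d-2)}.\tag{5.4}$$

The mean of $D(\pi_J\|\mathsf H)$ is the mutual information $I(A_t;J)$. Let $\Xi$ consist of $x_0$ and all the rotations other than $A_t$. It is independent of $A_t$, and it determines the vectors $x_0,\dots,x_{t-2}$ that appear in $J$. Given $\Xi$, the record $J$ therefore takes at most $2^M$ values, and

$$I(A_t;J)\le I(A_t;J\mid\Xi)\le M\ln2 .$$

With (5.3) and (5.4), this shows that $e_S\le S\sqrt{8M\ln2/(d(d-2))}$.

Given $T_S$, the vectors $v$ and $x_S$ are functions of different inputs and so are independent. A uniform vector has mean square inner product $1/d$ with any unit vector. Coupling $\nu_S$ with $\mathsf U$ gives $(\mathbb E(v^Tx_S)^2)^{1/2}\le d^{-1/2}+e_S$. □

We can now prove the main result.

THEOREM 5.3. *Let $S\ge1$, $0<\omega\le1/2$ and $d=\lfloor k/(S+1)\rfloor\ge16$. Let $0\le\beta,\eta\le1/8$ satisfy*

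$$\beta\eta\le\frac1{64}\Big(\frac\omega2\Big)^S .$$

*Suppose that, for every unit $w$ and every $V$ with $\|V^TV-I\|\le\omega$, a method with $S$ synchronizations achieves $\operatorname{res}(q)\le\beta$ and $\operatorname{ext}(q)\le\eta$ with probability at least $1/2$. Then its volume satisfies*

$$M\ge\frac{d^2}{104\,S^2}.$$

*Proof.* Take $\delta=\max(8\beta,\alpha^S)$. Then $\alpha^S\le\delta\le1$, $\beta\le\delta/8$ and $\eta\le\alpha^S/(8\delta)$. Run the method on $\mathcal D(S,\omega,\delta)$. Let $v=q_{S+1}/\|q_{S+1}\|$, or any unit vector if $q_{S+1}=0$.

Whenever the method succeeds, Lemma 5.1 gives $\sin\angle(v,x_S)\le5/8$, and so $(v^Tx_S)^2>1/2$. By Markov's inequality and Lemma 5.2,

$$\frac12\le2\,\mathbb E(v^Tx_S)^2\le\frac4d+\frac{32S^2M\ln2}{d(d-2)}\le\frac14+\frac{26S^2M}{d^2}.\qquad\square$$

The theorem does not require $q$ to be normalized. It can also be read in terms of conditioning. Take $\beta=1/\kappa_0$, where $8\le\kappa_0\le8(2/\omega)^S$, so that the inputs in the proof have $\kappa\le\kappa_0$. On such inputs, a method of smaller volume that guarantees the modest backward error $1/\kappa_0$ cannot also guarantee $\operatorname{ext}(q)\le(\omega/2)^S\kappa_0/64$. Thus magnification by a condition number, of the kind met in [20], is a property of the problem.

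## 6. The number of synchronizations.

To compare the two sides on floating point data, we need to know that rounding the inputs does not affect the lower bound.

LEMMA 6.1. *Let $\|w\|=1$ and $\|\tilde V-V\|,\|\tilde w-w\|\le\gamma\le1/10$. If $q$ has $\operatorname{res}\le\beta$ and $\operatorname{ext}\le\eta\le1/8$ for $(\tilde V,\tilde w)$, then it has $\operatorname{res}\le2\beta+4\gamma$ and $\operatorname{ext}\le\eta+\gamma$ for $(V,w)$.*

*Proof.* The second bound is immediate. For unit $q$ we have $\sigma_{\min}([\tilde V\ q])^2\ge(2^{-1/2}-0.1)^2-1/8>0.24$. The least squares coefficients of $\tilde w$ thus have norm at most $3$, and this is also true when $q=0$. Using the same coefficients for $(V,w)$ gives the first bound. □

THEOREM 6.2. *Fix $a>0$ and $b\ge1$, and let $S_*=\lceil a+b\rceil$. For every sufficiently large $K$ there is $\omega_0>0$, depending only on $a,b,K$, with the following property. Let $\omega\le\omega_0$ and $6\epsilon\le\min(\omega^{\lceil a\rceil},\omega^b)$. Consider the requirement*

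$$\operatorname{res}(Q)\le K\omega^a,\qquad \operatorname{ext}(Q)\le K\omega^b,\qquad\operatorname{int}(Q)\le K\omega^b$$

*for all floating point inputs with $\|V^TV-I\|\le\omega$.*

1. *A deterministic method meets it with $S_*$ synchronizations, posts of $O(m(k+m))$ words, and $O(S_*nm(k+m))$ operations.*
2. *If $k\ge16S_*$, a method that meets it with fewer synchronizations, even for $m=1$ and with probability $1/2$, has volume at least $\lfloor k/S_*\rfloor^2/(104S_*^2)$.*

*Proof.* Constants may now depend on $a$ and $b$. Let $\|W\|_F=1$ and $p=\lceil a\rceil$. First apply $p-1$ plain passes $W\leftarrow W-V(V^TW)$. The result $W'$ has norm $O(1)$ and differs from the input by a matrix with columns in the range of $V$, up to $O(\epsilon)$. By (4.1), $V^TW'=O(\epsilon+\omega^{p-1})$.

Next apply Algorithm 3.2 to $W'$ with $\zeta=\omega^{p-a}/2$. By Theorem 4.2, the residual is $O((\epsilon+\omega^p)/\zeta)=O(\omega^a)$, with a coefficient matrix of norm $O(1)$ multiplying $Q$. Both losses of orthogonality are $O(\epsilon+\omega^{p+1-a})$.

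So far we have used $p+1\le S_*$ synchronizations. Spend the rest on Algorithm 3.1. By Lemma 4.1, this adds $O(\epsilon)$ to the residual and leaves both losses at $O(\epsilon+\omega^{S_*-a})=O(\omega^b)$. This proves part 1.

For part 2, we may assume that the method has $S=S_*-1$ synchronizations, so that $1\le S<a+b$. Given a real input with $\|w\|=1$ and $\|V^TV-I\|\le\omega/2$, round it locally and run the method. This is legitimate, since the rounded basis departs from orthonormality by at most $\omega/2+3\epsilon\le\omega$. By Lemma 6.1, the errors for the real input are at most $\beta=(2K+1)\omega^a$ and $\eta=(K+1)\omega^b$. For small $\omega$ these are at most $1/8$, and $\beta\eta\le(\omega/4)^S/64$. Theorem 5.3 applies with $\omega/2$ in place of $\omega$. □

For $m=1$ and fixed word length, the volume in part 1 is linear in $k$, while that in part 2 is quadratic. Table 6.1 lists three cases. The last two show that keeping a basis only semi-orthogonal raises the worst case count for each extension.

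| Orthogonality of $V$ | Backward error | Orthogonality of $Q$ | Synchronizations |
|---|---|---|---|
| $\epsilon$ | $\epsilon$ | $\epsilon$ | 2 |
| $\sqrt\epsilon$ | $\epsilon$ | $\sqrt\epsilon$ | 3 |
| $\sqrt\epsilon$ | $\epsilon$ | $\epsilon$ | 4 |

TABLE 6.1. *Necessary and sufficient counts with volume $o(k^2)$, for small $\epsilon$. Errors are given up to constant factors.*

## 7. The limits of one synchronization.

For $S=1$, the lower bound can be raised from $k^2$ bits to $k^2$ words.

THEOREM 7.1. *Let $0<\theta<1$ and $h=\lfloor k/4\rfloor\ge1$. Suppose that on $\mathcal D(1,\omega,\delta)$ a method with one synchronization achieves $\operatorname{res}(q)\le\theta\delta/8$ and $\operatorname{ext}(q)\le\theta\omega/(16\delta)$ with probability at least $1/2$. Then*

$$M\ge\tfrac12h^2\log_2(1/\theta)-h .$$

*Proof.* Fix random bits for which the success probability is at least $1/2$. Let $T$ consist of the setup record and the post of processor 1. It depends only on $A=A_1$. The block $q_2$ lies on a line $L_T(x_0)$ that depends only on $T$ and $x_0$. By Lemma 5.1, success puts $Ax_0$ within distance $\theta$ of this line.

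Let $y_1,\dots,y_h$ be a uniformly random orthonormal family in $\mathbb R^d$, independent of $A$. For each possible value $t$ of $T$, let $N_t$ count the indices $i$ for which $Ay_i$ is within $\theta$ of $L_t(y_i)$. Then $\mathbb E N_T\ge h/2$.

Now fix $t$. Given the family and $Ay_1,\dots,Ay_{i-1}$, the vector $Ay_i$ is uniform on the unit sphere of a subspace of dimension $r\ge h+1$. Projecting the line onto this subspace does not increase its distance from $Ay_i$. The squared distance from a line in the subspace has law $\mathrm{Beta}(\frac{r-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{r-1}2,1)$. So the conditional probability that $i$ is counted is at most $\theta^{r-1}\le\theta^h$.

It follows that $\mathbb E\,\theta^{-hN_t}\le2^h$. Summing over $t$ and using Jensen's inequality,

$$\theta^{-h^2/2}\le\mathbb E\,\theta^{-hN_T}\le2^{M+h}.\qquad\square$$

For example, if $\omega=10^{-16}$ and both errors are to be $10^{-14}$, the choice $\delta=\sqrt{\omega/2}$ shows that about $k^2/2$ bits are needed. The next result shows that the rounding committed in storing $V$ is already enough to cause the obstruction.

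COROLLARY 7.2. *Consider binary arithmetic with rounding to nearest and sufficiently small $u$. Let $k$ be a power of $4$ with $4\le k\le u^{-1/4}$. Suppose that a method with one synchronization achieves $\operatorname{res}(q),\operatorname{ext}(q)\le u^{3/4}$ with probability at least $1/2$ whenever $w$ is a floating point vector and $V$ is the entrywise rounding of a matrix with exactly orthonormal columns. Then $M=\Omega(k^2\log(1/u))$.*

*Proof.* Use (5.1) with $S=1$, $\alpha=u/(8\sqrt k)$ and $\delta=\sqrt\alpha$, and omit the zero rows from the notation. Processor 0 holds $(1+\alpha)^{-1/2}\operatorname{diag}(I,-I)$, and processor 1 holds a block $G$ with $\|G\|^2\le2\alpha$.

Let $H$ be the orthogonal Hadamard matrix of order $k$, whose entries $\pm k^{-1/2}$ are floating point numbers. Processor 0 can apply a fixed orthogonal transformation to its rows and undo it on its output. We may therefore take

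$$V=\begin{bmatrix}(1+\alpha)^{-1/2}H\\G\end{bmatrix},\qquad\text{and we define}\qquad V_0=\begin{bmatrix}H(I-G^TG)^{1/2}\\G\end{bmatrix}.$$

The columns of $V_0$ are exactly orthonormal. The entries of its upper block differ from those of $H$ by at most $2\alpha<u/(2\sqrt k)$, so this block rounds to $H$. Each processor can thus form its rows of the rounded matrix $\tilde V$ without communication, and $\|\tilde V-V\|\le\alpha+u\|G\|_F\le2u$.

Run the method on $\tilde V$ and the rounded $w$. By Lemma 6.1, both errors for $(V,w)$ are at most $3u^{3/4}$. Theorem 7.1 applies with $\theta=24u^{3/4}/\sqrt\alpha\le68u^{3/16}$. □

TSQR applied to $[V\ w]$ has volume of the same order. With one synchronization, therefore, knowing that $V$ is orthonormal to the last bit saves at most a constant factor of communication.

**7.1. The internal loss.** By (4.1), one Pythagorean pass in exact arithmetic has $\operatorname{int}(q)=O(\omega\kappa^2)$ when $\omega\kappa^2$ is small. We show that the square cannot be removed. The reason is that normalizing $q$ requires estimating a quadratic form from a short message, a task whose difficulty was studied in [1].

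THEOREM 7.3. *There is an absolute constant $c>0$ with the following property. Let $k\ge4$ be even, $0<\omega\le c/\sqrt k$ and $\sqrt\omega\le\delta\le1$. There is a distribution of inputs with $\|V^TV-I\|\le\omega$ and $\kappa\le5/\delta$ on which every method with one synchronization and $M\le ck^2$ achieves*

$$\operatorname{res}(q)\le c\sqrt{\omega/k},\qquad \operatorname{ext}(q),\ \operatorname{int}(q)\le\frac{c\,\omega}{\delta^2\sqrt k}\tag{7.1}$$

*with probability less than $1/2$.*

*Proof.* Write $s=\sqrt\omega$ and $\gamma=c/\sqrt k$. Let $N$ consist of the first $k/2$ rows of a Haar matrix $A\in SO(k)$, followed by zero rows, and let $x$ be an independent uniform unit vector. Take

$$V=\begin{bmatrix}I\\sN\\0\end{bmatrix},\qquad w=\begin{bmatrix}x\\0\\\delta\end{bmatrix},\qquad q=\begin{bmatrix}q_1\\q_2\\q_3\end{bmatrix},$$

where the last block is a single row. Processor 1 holds the nonzero rows of $N$, and processor 0 holds the first and last blocks. Those two blocks of $[V\ w]$ form a square matrix whose inverse has norm at most $2.5/\delta$. Since $\|[V\ w]\|\le2$, we have $\kappa\le5/\delta$.

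Suppose (7.1) holds, so that $w=Vz+\rho q+O(\gamma s)$ for some $z$ and $\rho$. With $y=q_2-sNq_1$, eliminating $z$ gives $\rho y=-sNx+O(\gamma s)$ and $\rho q_3=\delta(1+O(\gamma))$. Thus

$$\|y\|^2=q_3^2\,(s/\delta)^2\big(\|Nx\|^2+O(\gamma)\big).$$

Since $V^Tq=q_1+sN^Tq_2$, the cross terms cancel in the sum

$$\|y\|^2+\|V^Tq\|^2=(1+O(\omega))\big(\|q_1\|^2+\|q_2\|^2\big).$$

Using (7.1) and $\omega\le\gamma$, we obtain $1-q_3^2=(s/\delta)^2\big(q_3^2\|Nx\|^2+O(\gamma)\big)$. For small $c$ this implies $q_3^2\ge1/3$. Hence processor 0 knows the number

$$f=\frac{\delta^2(1-q_3^2)}{\omega q_3^2}=\|Nx\|^2+O(c/\sqrt k).\tag{7.2}$$

Fix the random bits and define $T$ as in Theorem 7.1, so that $f$ is a function of $T$ and $x$. Given $T$, couple $A$ optimally with a Haar matrix $A'$, independently of $x$. Then $A'$ is independent of $(T,x)$, and (5.2) gives $\mathbb E\|A-A'\|_F^2\le8M/(k-2)$.

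Form $N'$ from $A'$. The matrix $\Delta=N^TN-N'^TN'$ has trace zero and $\|\Delta\|_F\le2\|A-A'\|_F$. Therefore

$$\mathbb E(x^T\Delta x)^2=\frac{2\,\mathbb E\|\Delta\|_F^2}{k(k+2)}\le\frac{128c}{k}.$$

Outside an event of probability at most $1/4$, (7.2) thus implies $f=\|N'x\|^2+O(\sqrt{c/k})$. But $\|N'x\|^2$ is independent of $(T,x)$ and has law $\mathrm{Beta}(k/4,k/4)$, whose density is $O(\sqrt k)$. The probability of (7.1) is therefore at most $1/4+O(\sqrt c)$, which is below $1/2$ for small $c$. □

## 8. Conclusions.

We have shown that the need to repeat an orthogonalization comes from the two phase problem itself. With $o(k^2)$ bits of communication, $S$ synchronizations cannot guarantee a product of backward error and loss of orthogonality below order $\omega^S$. A combination of GS, TSQR and SVQB attains this order in the range of Theorem 6.2. For a basis that is orthonormal to working accuracy, the count is exactly two. With one synchronization and short messages, the loss $\omega\kappa^2$ of the Pythagorean pass is optimal within a factor $O(\sqrt k)$ in the range of Theorem 7.3, and full accuracy takes $\Theta(k^2)$ words.

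These are worst case results, and their constants have not been optimized. They leave room for adaptive tests that skip the second synchronization on favorable inputs. A method that must be accurate on all inputs, however, has to synchronize twice before its new vectors are final, or else communicate on the order of $k^2$ words, at that moment or in advance.
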